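# THE COST OF CALIBRATION: SHARP RATES FOR ROBUST THRESHOLDS UNDER SELECTIVE LABELS AND REGULAR SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When earlier decisions hide some labels, type I error can be controlled by guarding against every plausible completion of the data. The NPSL method does this with two one-sided Wasserstein tolerances, and its threshold is known to converge to an optimal robust threshold. We determine how fast any method can learn that threshold from $N$ calibration points. For scores on $[0,1]$ with densities between $1/L$ and $L$, where $L$ is a sufficiently large constant, we find the minimax rate up to constant factors, uniformly over all sufficiently small tolerances. At fixed positive tolerances the rate is $N^{-1/4}$. If either tolerance is zero, uniform consistency is impossible. In between, the rate is not monotone in the tolerances, and it is never faster than $N^{-1/3}$. We also find the improvement available when the plausible class proportions fill an interval of a given small length. The upper bounds are attained by a linear programming rule with finite-sample type I error control. NPSL, with the slack that its guarantee requires, can be strictly slower.

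## 1 INTRODUCTION

Neyman–Pearson (NP) classification minimizes type II error while holding type I error at a level $\alpha$. With a fixed score and fully observed labels, calibration amounts to estimating a quantile. For regular scores this costs order $N^{-1/2}$ in power.

Under selective labels the relevant quantile is not identified. Anonymous (2027) instead targets the *optimal robust threshold* $t^*_\alpha$, the lowest threshold that is valid for every plausible division of the unlabeled population into two classes. Plausibility is governed by tolerances $\delta_0,\delta_1$, which compare labeled and unlabeled scores within each class. That paper introduces the NPSL algorithm and bounds its excess type I error by a nearly parametric term (its Theorem 4.1). It also proves that the NPSL threshold converges to $t^*_\alpha$ (its Proposition 4.2), but gives no rate for this convergence.

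One might expect a finer analysis to give a nearly parametric rate here too. We show that no algorithm achieves this uniformly, even over scores with densities bounded above and below.

We make two contributions, both for such scores and for sufficiently small tolerances.

(i) *A lower bound for every calibration rule.* Let $\delta_{\min}$ and $\delta_{\max}$ be the smaller and larger tolerance. Every estimator of $t^*_\alpha$ has worst-case error at least of order
$$\Delta+\sqrt{\min\{\Delta,\delta_{\max}\}},\qquad \Delta=\min\{1,\;N^{-1/2}\delta_{\min}^{-1/4}\}.$$
A rule that controls type I error loses this much power (Theorem 4.1). The theorem also covers models in which the plausible class proportions fill an interval of length at least $\mu$, for small $\mu$.

(ii) *A rule that attains the bound.* Calibration over weighted confidence bands matches the lower bound with no logarithmic loss (Theorem 4.2). The rule needs neither $\mu$ nor the density bounds. NPSL can be slower by a power of $N$ (Proposition 4.4).

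### 1.1 Related Work

The model and the target are those of Anonymous (2027). We also use two of its ideas: the extremal labeling in its Theorem B.2 and the quantile coupling in its Lemma B.6.

Bounds under partial identification are known to be hard to estimate when constraint qualifications fail (Chernozhukov et al., 2007; Kaido et al., 2022). The closest general result is that of Voronin (2025) for finite-dimensional linear programs. There, root-$N$ estimation is possible at each fixed distribution, while uniform consistency requires an extra condition. Our program is infinite-dimensional, and we identify the intermediate uniform rates for it.

The failure at zero tolerance is an instance of a known phenomenon. Mixture proportions admit one-sided confidence bounds but no distribution-free rate (Donoho, 1988; Blanchard et al., 2010). Our results quantify how a positive tolerance removes this obstruction and how the second tolerance amplifies the remaining error. Appendix A discusses further connections.

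## 2 Model Setup

### 2.1 Selective labels and the robust threshold

The scoring function is fixed and takes values in $[0,1]$. We observe three independent samples:

- $n_0=aN$ labeled class 0 scores with CDF $F_0$;
- $n_1=bN$ labeled class 1 scores with CDF $F_1$;
- $m=cN$ unlabeled scores with CDF $G$.

Here $a,b,c>0$ sum to one and all three CDFs are continuous. Write $P=(F_0,F_1,G)$ and $D_+(F,F')=\int(F-F')_+$.

Fix $0<p_-<p_+<1$. A *plausible completion* is a triple $g=(p,G_0,G_1)$, with $G_0,G_1$ CDFs, such that
$$p\in[p_-,p_+],\quad G=pG_0+(1-p)G_1,\quad D_+(F_0,G_0)\le\delta_0,\quad D_+(G_1,F_1)\le\delta_1,\quad G_1\le G_0 .$$
The rule that predicts class 1 at scores of at least $t$ has risks
$$R_0(t;g)=\frac{a(1-F_0(t))+cp(1-G_0(t))}{a+cp},\qquad R_1(t;g)=\frac{bF_1(t)+c(1-p)G_1(t)}{b+c(1-p)}.$$
Assume that a plausible completion exists, and set
$$U_0(t)=\sup_gR_0(t;g),\qquad t^*_\alpha(P)=\min\{t:U_0(t)\le\alpha\}.$$

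Fix $\eta\in(0,1/2)$. A possibly randomized threshold $\widehat t$ is *safe* at $P$ if $\mathbb P_P(\widehat t\ge t^*_\alpha)\ge1-\eta$. Safety is necessary for ordinary NP control. Indeed, suppose that $\mathbb P_P(R_0(\widehat t;g)>\alpha)\le\eta$ for each plausible $g$ separately. For any $t<t^*_\alpha$, some $g$ has $R_0(t;g)>\alpha$, so $\mathbb P_P(\widehat t\le t)\le\eta$. Letting $t\uparrow t^*_\alpha$ gives safety.

### 2.2 Notation

We write $\wedge$ and $\vee$ for minimum and maximum. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the constants $C,C_i,c_i$ depend only on $\alpha,\eta,a,b,c,p_-,p_+$ and the density bound $L$ introduced below. Put $q_*=p_-\wedge(1-p_+)$. Given $p$, the class proportions are $q_0=p$ and $q_1=1-p$.

Throughout, $N\ge2$ and $\delta_0,\delta_1\in[0,1/4]$. Define
$$\tau=\sqrt{\delta_{\min}}\vee N^{-1},\qquad \Delta=(N\tau)^{-1/2},\qquad \omega(x)=x+\sqrt{x\wedge\delta_{\max}} .$$

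### 2.3 Admissible splittings

A *splitting* of mass $p$ is a function $H$ on $[0,1]$ with $H(0)=0$ and $H(1)=p$, such that $H$ and $G-H$ are nondecreasing. Decompositions of $G$ correspond to splittings through $H=pG_0$. Define the residuals
$$f_0[H]=pF_0-H,\qquad f_1[H]=G-H-(1-p)F_1 .$$
A splitting gives a plausible completion exactly when $p\in[p_-,p_+]$, $H\ge pG$, and, for $y=0,1$,
$$\int_0^1 f_y[H]_+\le q_y\delta_y. \tag{C$_y$}$$
Maxima, minima and convex combinations of splittings are splittings. Condition (C$_y$) is preserved by convex combinations, and also by increasing $H$ at fixed mass.

The largest splitting of mass $p$ is $G\wedge p$, and it dominates $pG$. The plausible proportions therefore form the set
$$I(P)=\{p\in[p_-,p_+]:A_0(p)\le\delta_0,\ A_1(p)\le\delta_1\},$$
where
$$A_0(p)=\int_0^1\Big(F_0-\frac Gp\Big)_+,\qquad A_1(p)=\int_0^1\Big(\frac{G-p}{1-p}-F_1\Big)_+ .$$
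Both functions are continuous, $A_0$ is nondecreasing, and $A_1$ is nonincreasing. Hence $I(P)$ is a closed interval.

**The model class.** Let $\mathcal P(\delta_0,\delta_1,\mu)$ consist of all $P$ such that the three densities lie in $[1/L,L]$ on $[0,1]$ and $I(P)$ is nonempty with length at least $\mu$. When $\mu=0$, the last condition says only that the restrictions can be met.

On this class, for $0\le t\le t+x\le1$ and every plausible $g$,
$$R_0(t+x;g)\le R_0(t;g)-\frac{ax}{L},\qquad \frac{bx}{L}\le R_1(t+x;g)-R_1(t;g)\le\frac{Lx}{b}. \tag{2.1}$$
An excess in the threshold is therefore equivalent to an excess in type II error, whichever completion is true.

## 3 The Band Calibration Algorithm

NPSL allows for sampling error by adding a slack to each tolerance. We keep the tolerances fixed and let the three CDFs vary within confidence bands that narrow in the tails.

Let $\kappa=\{18/(\eta\tau\min(n_0,n_1,m))\}^{1/2}$. For $F\in\{F_0,F_1,G\}$ with empirical CDF $\widehat F$, let $F^-(u)$ and $F^+(u)$ be the smallest and largest $x\in[0,1]$ satisfying
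$$|\widehat F(u)-x|\le\kappa\,\{\tau+x\wedge(1-x)\}. \tag{3.1}$$
Consider $p\in[p_-,p_+]$ and nondecreasing functions $H_0,H_1:[0,1]\to[0,1]$ with $H_y(1)=q_y$, subject to
$$\begin{gathered}G^-\le H_0+H_1\le G^+,\qquad H_0\ge pG^-,\\ \int(pF_0^--H_0)_+\le p\delta_0,\qquad \int\big(H_1-(1-p)F_1^+\big)_+\le(1-p)\delta_1 .\end{gathered} \tag{3.2}$$
Taking the supremum over these choices, define
$$\widehat V(t)=\sup\frac{a(1-F_0^-(t-))+c(p-H_0(t-))}{a+cp}.$$

**Algorithm 1** Band calibration

1. Form the bands (3.1). Let $\mathcal T$ consist of the observed scores and the points $1/N,2/N,\dots,1$.
2. For each $t\in\mathcal T$, decide whether $\widehat V(t)\le\alpha$.
3. Return the smallest such $t$ as $\widehat t_{\rm B}$. If there is none, or if (3.2) is infeasible, return $1$.

**Theorem 3.1 (Validity and complexity).** *The threshold $\widehat t_{\rm B}$ is safe at every triple of continuous distributions on $[0,1]$ that has a plausible completion. It can be computed from at most $2N$ linear programs, each with $O(N)$ variables and constraints.*

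The proof is in Appendix B.1.

## 4 Theoretical Results

Define the rate
$$r_N=\Delta\Big(1+\frac{\sqrt{M\wedge\delta_{\max}}}{M}\Big)=\frac{\Delta\,\omega(M)}{M},\qquad M=\mu\vee\Delta . \tag{4.1}$$

**Theorem 4.1 (Lower bound).** *There are positive constants $L_0,N_0,\delta_*,\mu_*,c_1$, depending only on $\alpha,\eta,a,b,c,p_\pm$, with the following property. Let $L\ge L_0$, $N\ge N_0$, $\delta_0,\delta_1\in[0,\delta_*]$ and $\mu\in[0,\mu_*]$. Then there are $P,P'\in\mathcal P(\delta_0,\delta_1,\mu)$ such that:*

*(i) every estimator has $|\widehat t-t^*_\alpha|\ge c_1r_N/2$ with probability greater than $\eta$ under at least one of $P,P'$;*

*(ii) every threshold that is safe at $P'$ satisfies $\mathbb P_P\{\widehat t\ge t^*_\alpha(P)+c_1r_N\}\ge1/2$.*

The construction combines three effects. First, the constraint with the smaller tolerance can be decided in a tail of length about $\tau$. That tail holds about $N\tau$ observations, so an endpoint of $I(P)$ is uncertain by $\Delta$. Second, moving that endpoint can release an amount of order $\Delta\wedge\delta_{\max}$ from the other class's tolerance. Third, an unused tolerance $s$ can carry mass of order $\sqrt s$ across the threshold.

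**Theorem 4.2 (Matching upper bound).** *For all $L\ge1$, $\mu\ge0$ and $P\in\mathcal P(\delta_0,\delta_1,\mu)$,*
$$\mathbb P_P\{t^*_\alpha\le\widehat t_{\rm B}\le t^*_\alpha+Cr_N\}\ge1-\eta .$$

Let $\mathcal R_N$ be the infimum of the radii $r$ for which some estimator satisfies $\mathbb P_P(|\widehat t-t^*_\alpha|\le r)\ge1-\eta$ throughout $\mathcal P(\delta_0,\delta_1,\mu)$.

**Corollary 4.3 (Minimax rate).** *In the parameter range of Theorem 4.1, $\mathcal R_N\asymp r_N$. If $\mu=0$, then $\mathcal R_N\gtrsim N^{-1/3}$ for every pair of tolerances in that range.*

*Proof.* The first claim combines the two theorems. When $\mu=0$ we have $r_N=\omega(\Delta)\ge\Delta$, so it suffices to consider $\Delta<N^{-1/3}$. Then $\tau>N^{-1/3}$, which gives $\delta_{\max}>N^{-2/3}$. Since also $\Delta\ge N^{-1/2}$, we get $\sqrt{\Delta\wedge\delta_{\max}}\ge N^{-1/3}$. □

We next compare with NPSL. The version analyzed in Section 4 of Anonymous (2027) admits every labeling that meets the empirical restrictions after three relaxations. The tolerances become $\delta_y+\varepsilon$, stochastic dominance is relaxed by $\gamma$, and the range of proportions is widened by $1/m$. Its threshold $\widehat t_{\rm NPSL}$ has empirical type I error at most $\alpha$ under every admitted labeling. The probability in its type I guarantee tends to one only if $\sqrt N\varepsilon$ and $\sqrt N\gamma$ diverge.

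**Proposition 4.4 (The cost of additive slack).** *Let $L\ge L_0$ and $0\le\delta_0\le\delta_1\le\delta_*/2$, where the tolerances may depend on $N$. Suppose $\varepsilon\to0$, $\sqrt N\varepsilon\to\infty$ and $\sqrt N\gamma\to\infty$. There are $P_N\in\mathcal P(\delta_0,\delta_1,0)$ under which, with probability tending to one,*
$$\widehat t_{\rm NPSL}-t^*_\alpha\gtrsim\sqrt\varepsilon+\frac{\varepsilon}{\delta_0+\varepsilon}.$$
*For fixed positive tolerances, $P_N$ can be taken independent of $N$.*

Theorems 4.1 and 4.2 and Proposition 4.4 are proved in Appendices B.2–B.4.

## 5 Examples

All parameters in this section lie in the range of Theorem 4.1.

**Equal tolerances.** Table 1 evaluates (4.1) for $\delta_0=\delta_1=\delta$ and $\mu=0$. As $\delta$ decreases, calibration becomes harder, then easier, and then harder again.

Table 1: Minimax rate with a common tolerance.

| Tolerance | Rate | Rate at the two ends |
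|---|---|---|
| $\delta_*\ge\delta\ge N^{-2/5}$ | $N^{-1/4}\delta^{-1/8}$ | $N^{-1/4}$ to $N^{-1/5}$ |
| $N^{-2/5}\ge\delta\ge N^{-2/3}$ | $\delta^{1/2}$ | $N^{-1/5}$ to $N^{-1/3}$ |
| $N^{-2/3}\ge\delta\ge N^{-2}$ | $N^{-1/2}\delta^{-1/4}$ | $N^{-1/3}$ to $1$ |
| $N^{-2}\ge\delta\ge0$ | $1$ | no uniform consistency |

The tolerances are modeling assumptions, and they also move $t^*_\alpha$. The table gives the sampling cost of each assumption and should not be read as a tuning recommendation.

**The parametric rate.** By (4.1), $\mathcal R_N=O(N^{-1/2})$ exactly when $\delta_0$, $\delta_1$ and $\mu$ all stay bounded away from zero. If either tolerance is zero, even a fixed $\mu>0$ does not restore uniform consistency.

**Comparison with NPSL.** Take $\varepsilon=\gamma=N^{-1/3}$, as in the consistency result for NPSL, and $\delta_0\le\delta_1\le\delta_*/2$. At fixed positive tolerances NPSL can lose order $N^{-1/6}$ in power, while band calibration loses $O(N^{-1/4})$. Now keep $\delta_1>0$ fixed and let $\delta_0=N^{-1/3}$, the order of its recommended default. The worst-case loss of this version of NPSL does not vanish, although the minimax rate at $\mu=0$ is $N^{-5/24}$.

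## 6 Conclusion

For regular scores and small tolerances, (4.1) is the exact order of the sampling cost of robust NP calibration. It marks the limit of any uniform improvement to the convergence result for NPSL, and a polynomial-time rule reaches that limit.

Our results take the tolerances and $p_\pm$ as given, so they do not cover the fully data-dependent defaults of NPSL. They also leave open the rates for unbounded scores and for smooth densities.

## AI STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked, and no result relies on computation.

## A Extended Related Work

**Classification and selective labels.** Safety is the robust form of the guarantee given by the NP umbrella algorithm (Tong et al., 2018). Kalan & Kpotufe (2024) study minimax NP rates with fully observed labels. Rambachan et al. (2026) and Mansouri (2026) bound risks under selective labels using pointwise sensitivity models. Our rates arise from two integrated constraints that interact through the class proportion. Duchi & Namkoong (2021) obtain slower than parametric rates for a different robust functional, defined by an $f$-divergence.

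**Techniques.** Meinshausen & Rice (2006) use weighted empirical bands to bound mixture proportions. Restoring feasibility by mixing with an interior point follows Robinson (1975). The testing argument is Le Cam's two-point method (Tsybakov, 2009).

## B Proofs

### B.1 Proof of Theorem 3.1

Let $\mathcal E$ be the event that $x=F(u)$ satisfies (3.1) for every $u$ and each of the three CDFs.

**Lemma B.1.** $\mathbb P(\mathcal E)\ge1-\eta$.

*Proof.* By continuity it suffices to consider the empirical CDF $E_n$ of $n$ uniform variables. The process $E_n(x)/x$ is a reverse martingale, and $(E_n(x)-x)/(1-x)$ is a martingale (Shorack & Wellner, 1986). The maximal inequality for square-integrable martingales and $\tau\le1/2$ give
$$\mathbb P\Big(\sup_{x\ge\tau}\Big|\frac{E_n(x)}x-1\Big|>\kappa\Big)\le\frac1{n\tau\kappa^2},\qquad \mathbb P\Big(\sup_{x\le\tau}|E_n(x)-x|>\kappa\tau\Big)\le\frac2{n\tau\kappa^2}.$$
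Outside these events, $|E_n(x)-x|\le\kappa(\tau+x)$ for all $x$. Reflection gives the same bound with $1-x$ on the right. Each sample thus fails with probability at most $6/(n\tau\kappa^2)\le\eta/3$. □

On $\mathcal E$, every plausible completion gives a solution $H_y=q_yG_y$ of (3.2), and $F_0^-\le F_0$. Hence $\widehat V\ge U_0$. Since also $U_0(1)=0$, we have $U_0(\widehat t_{\rm B})\le\alpha$, which proves safety.

The bands are constant on each half-open cell between consecutive points of $\{0\}\cup\mathcal T$. Replace $H_0$ and $H_1$ by their averages on each cell, keeping their values at $1$. This preserves monotonicity and the pointwise constraints. By Jensen's inequality it preserves the integral constraints. It does not increase $H_0(t-)$ for $t\in\mathcal T$. Step functions therefore suffice.

With one auxiliary variable for each positive part, (3.2) becomes a system of $O(N)$ linear constraints. Finally, $\widehat V(t)\le\alpha$ holds exactly when the affine function
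$$a(1-F_0^-(t-))+c(p-H_0(t-))-\alpha(a+cp)$$
has a nonpositive maximum over that system. □

### B.2 Proof of Theorem 4.1

We build a family on which $t^*_\alpha$ has a closed form, select two of its members, and compare their thresholds and their sampling distributions.

**Step 1: an exactly solvable family.** Put
$$\rho=\frac{\alpha\wedge(1-\alpha)}4,\qquad \zeta=\frac{q_*\rho}2,\qquad k_*=\frac4{q_*},\qquad v_*=\frac{\zeta^2}{4k_*+2},\qquad L_0=k_*+1 .$$
Let $\chi$ equal $0$ on $[0,\rho]\cup[1-\rho,1]$, equal $1$ on $[2\rho,1-2\rho]$, and be linear in between.

For $0<k\le k_*$ and $0\le v\le v_*$, set $w=\sqrt{v/(k+1/2)}$. The *tent* $T_{k,v}$ starts at $0$, has slope $k$ on $[0,w]$, has slope $-1/2$ on $[w,(2k+1)w]$, and vanishes afterwards. Its height and the length of its support are at most $\zeta$.

Choose scaled tents $T_y=\lambda_yT_{k_y,v_y}$ with $\lambda_y\in[1/2,1]$, and shifts $|\theta_y|\le\zeta$. Define
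$$G(u)=u,\qquad F_0(u)=u+T_0(u)-\theta_0\chi(u),\qquad F_1(u)=u-T_1(1-u)-\theta_1\chi(u). \tag{B.1}$$
All densities lie in $[1/2,L_0]$, and $|F_y(u)-u|\le\zeta$.

Write $\sigma(q)=(1-q)/q$. For $p\in[p_-,p_+]$ we have $q_*\le\sigma(q_y)\le1/q_*$. Since $\zeta<q_*\rho$, only the tents contribute to $A_0$ and $A_1$. The area of a triangle gives
$$A_y(p)=\int\big(T_y(u)-\sigma(q_y)u\big)_+du=\frac{v_y\lambda_y\,(\lambda_yk_y-\sigma(q_y))_+}{2\sigma(q_y)+\lambda_y}. \tag{B.2}$$

**Lemma B.2.** *Let $P$ have the form (B.1). For $p\in I(P)$, put $s_y=\delta_y-A_y(p)$ and*
$$d(p)=\max\Big\{0,\ -p\big(\theta_0+\sqrt{2(1-p)s_0}\big),\ (1-p)\big(\theta_1-\sqrt{2ps_1}\big)\Big\},\qquad J(p)=\frac{a\theta_0-c\,d(p)}{a+cp}.$$
*For $t\in[3\rho,1-3\rho]$, the maximum of $R_0(t;g)$ over plausible completions with proportion $p$ is $1-t+J(p)$. If $I(P)\neq\varnothing$, then*
$$t^*_\alpha(P)=1-\alpha+\max_{p\in I(P)}J(p).$$

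*Proof.* We must minimize $h=H(t)$. Write $h=pt+d$. The condition $H\ge pG$ forces $d\ge0$. For $0\le d\le\zeta$ we have $h\le t\wedge p$, and the largest splitting of mass $p$ with $H(t)=h$ is
$$H_d(u)=\min\{u,\ h+(u-t)_+,\ p\}.$$
It satisfies $H_d\ge pG$. Hence $d$ is attainable exactly when $H_d$ satisfies (C$_0$) and (C$_1$).

We have $f_0[H_d]/p=\max\{F_0-u/p,\ \varphi_0,\ F_0-1\}$, where
$$\varphi_0(u)=(F_0(u)-u)-\frac dp-(t-u)_+-\sigma(p)(u-t)_+ .$$
The function $\varphi_0$ is negative when $|u-t|\ge\rho$. When $|u-t|\le\rho$ we have $F_0(u)-u=-\theta_0$. The positive part of $\varphi_0$ is therefore a triangle, supported away from the tent, and
$$\frac1p\int f_0[H_d]_+=A_0(p)+\frac{(-\theta_0-d/p)_+^2}{2(1-p)} .$$
Similarly, $f_1[H_d]/(1-p)=\max\{-F_1,\ \varphi_1,\ (u-p)/(1-p)-F_1\}$, where
$$\varphi_1(u)=(u-F_1(u))-\frac d{1-p}-\sigma(1-p)(t-u)_+-(u-t)_+ .$$
The same reasoning gives
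$$\frac1{1-p}\int f_1[H_d]_+=A_1(p)+\frac{(\theta_1-d/(1-p))_+^2}{2p}.$$
Both constraints hold exactly when $d\ge d(p)$, and $d(p)\in[0,\zeta]$. Substituting $d=d(p)$ into $R_0$ gives $1-t+J(p)$.

Finally, $|J|\le\zeta/q_*<\rho$ and $1-\alpha\in[4\rho,1-4\rho]$. The stated threshold thus lies in the range of $t$ just considered. It solves $U_0(t)=\alpha$, and $U_0$ is strictly decreasing by (2.1). □

**Step 2: choosing the tents.** Let $j$ be the class with the smaller tolerance, taking $j=0$ in a tie. Let $\bar p=(p_-+p_+)/2$, and parameterize proportions by $p(x)=\bar p+(-1)^jx$. Class $j$ then has proportion $\bar q+x$ and the other class has proportion $\bar q'-x$, where $\bar q,\bar q'$ are the proportions at $\bar p$.

*The tent of class $j$.* Take
$$v=\tau^2,\qquad \beta=\delta_{\min}/v\in[0,1],\qquad k=(1+2\beta)\sigma(\bar q)+\beta\in[q_*,k_*],$$
and leave the scale $\lambda$ free. By (B.2), $A_j(p(x))\le\delta_{\min}$ is equivalent to
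$$\sigma(\bar q+x)\ge\Sigma(\lambda):=\frac{\lambda(\lambda k-\beta)}{\lambda+2\beta}.$$
Here $\Sigma(1)=\sigma(\bar q)$. On $[1-q_*/(2k_*),1]$ we have $\lambda k-\beta>0$, and so $\Sigma'(\lambda)\ge k\lambda/(\lambda+2\beta)\ge q_*/5$. Also $|\sigma'|\le q_*^{-2}$ on $[q_*,1]$.

It follows that there is a constant $x_*\in(0,(p_+-p_-)/2]$ such that, for $\ell\in[0,x_*]$, the equation $\Sigma(\lambda)=\sigma(\bar q+\ell)$ has a solution $\lambda(\ell)$ in this interval. The map $\ell\mapsto\lambda(\ell)$ is $5q_*^{-3}$-Lipschitz. With scale $\lambda(\ell)$,
$$A_j(p(x))\le\delta_{\min}\iff x\le\ell . \tag{B.3}$$

Choose $\mu_*,\delta_*,N_0$ so that
$$2\mu_*\le x_*,\qquad 2\mu_*+\delta_*\le v_*/2,\qquad \delta_*\le\zeta^2/8,\qquad N_0\ge v_*^{-1/2}.$$
In particular $\tau^2\le v_*$. For a constant $c_0\le\mu_*$ to be fixed in Step 4, put $\ell_1=\mu$ and $\ell_2=\mu+c_0\Delta$. The model $P$ uses the scale $\lambda(\ell_1)$ and $P'$ uses $\lambda(\ell_2)$. They agree in every other respect.

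*The tent of the other class.* Use scale $1$ and parameters $v',k'$ defined by
$$v'=\frac{v_*\delta_{\max}}{\ell_2+\delta_{\max}},\qquad (k'+1)\bar q'-1=\frac{(2-\bar q')(\ell_2+\delta_{\max})}{v_*}.$$
Then $1<k'+1\le2/q_*\le k_*\le1/v_*$. At proportion $q$, formula (B.2) becomes
$$B(q)=\frac{v'\,((k'+1)q-1)_+}{2-q},\qquad\text{so that}\qquad B(\bar q')=\delta_{\max}.$$
For $0\le x\le\ell_2$ we have $(k'+1)(\bar q'-x)-1\ge(\ell_2-x)/v_*\ge0$. The unused tolerance $s(x)=\delta_{\max}-B(\bar q'-x)$ therefore satisfies
$$s(0)=0,\qquad s'(x)=\frac{v'(2k'+1)}{(2-\bar q'+x)^2}\asymp v'\quad\text{on }[0,\ell_2]. \tag{B.4}$$

If $\delta_{\max}>0$, then (B.3) and the monotonicity of $B$ show that the plausible values of $x$ are exactly $[0,\ell_1]$ under $P$ and $[0,\ell_2]$ under $P'$. If $\delta_{\max}=0$, then $j=0$ and $s\equiv0$. In that case negative $x$ are also plausible, but the upper endpoints are unchanged. In both cases $P,P'\in\mathcal P(\delta_0,\delta_1,\mu)$.

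**Step 3: separating the thresholds.** Put $\Gamma=\sqrt{s(\ell_2)}-\sqrt{s(\ell_1)}$. If $\delta_{\max}>0$, then (B.4) and $\ell_2\asymp M$ give
$$\Gamma\ge\frac{s(\ell_2)-s(\ell_1)}{2\sqrt{s(\ell_2)}}\gtrsim\Delta\sqrt{\frac{v'}{\ell_2}}\asymp\frac{\Delta\sqrt{M\wedge\delta_{\max}}}{M}.$$
Thus $\Delta+\Gamma\gtrsim r_N$, and this also holds when $\delta_{\max}=0$. Note that $\sqrt{2s}\le\zeta/2$. We consider three choices of shifts.

(a) *Let $j=0$ and $(\theta_0,\theta_1)=(0,\zeta)$.* With $p=\bar p+x$,
$$J=-\frac{c(1-p)}{a+cp}\Big(\zeta-\sqrt{2p\,s(x)}\Big). \tag{B.5}$$
The fraction and the bracket are nonincreasing in $x$ and bounded away from zero. The derivative of the fraction is also bounded away from zero. Hence $J$ increases in $x$, and its increase from $\ell_1$ to $\ell_2$ is $\gtrsim\Delta+\Gamma$.

(b) *Let $j=1$ and $(\theta_0,\theta_1)=(\zeta,0)$.* Then $d(p)=0$ and $J=a\zeta/(a+cp)$ with $p=\bar p-x$. This increases in $x$, and its increase from $\ell_1$ to $\ell_2$ is $\gtrsim\Delta$.

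(c) *Let $j=1$ and $(\theta_0,\theta_1)=(-\zeta,0)$.* With $p=\bar p-x$,
$$J=-\zeta+\phi(x)\sqrt{s(x)},\qquad \phi(x)=\frac{cp\sqrt{2(1-p)}}{a+cp}.$$
For $x>0$ its derivative is $(\sqrt s)'\,(\phi+2\phi's/s')$. We have $\phi\asymp1$ and $|\phi'|\lesssim1$, and (B.4) gives $s/s'\lesssim x\le2\mu_*$. None of these constants depends on $\mu_*$ or $c_0$. After decreasing $\mu_*$, the derivative is $\gtrsim(\sqrt s)'$. So $J$ increases in $x$, and its increase from $\ell_1$ to $\ell_2$ is $\gtrsim\Gamma$.

Use (a) if $j=0$. If $j=1$, use (b) when $\Delta\ge\Gamma$ and (c) otherwise. In each case $J$ is the same function for $P$ and $P'$, and it is maximized at the largest plausible $x$. Lemma B.2 gives
$$t^*_\alpha(P')-t^*_\alpha(P)\ge c_1r_N. \tag{B.6}$$

**Step 4: the two models are hard to distinguish.** Only $F_j$ differs between them. Its density is at least $1/2$, so the $\chi^2$-divergence between its two versions is at most
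$$2\big(\lambda(\ell_2)-\lambda(\ell_1)\big)^2\int(T_{k,v}')^2\lesssim c_0^2\Delta^2\tau=\frac{c_0^2}N ,$$
with an implied constant independent of $c_0$. The Kullback–Leibler divergence between the laws of the full sample is therefore $\lesssim c_0^2$. By Pinsker's inequality we may fix $c_0$ so that their total variation distance is at most $1/2-\eta$.

Any test between the models then has error probabilities summing to at least $1/2+\eta>2\eta$. Together with (B.6), this proves (i). If $\widehat t$ is safe at $P'$, the event $\{\widehat t\ge t^*_\alpha(P')\}$ has probability at least $(1-\eta)-(1/2-\eta)=1/2$ under $P$. This proves (ii). □

### B.3 Proof of Theorem 4.2

The main tool is a lemma that changes the mass of a splitting without violating its tolerance.

**Lemma B.3.** *Suppose the three densities are at most $L$. Let $H$ be a splitting of mass $p\in(0,1)$ that satisfies (C$_y$), and let $p'\in(0,1)$ satisfy $A_y(p')\le\delta_y$. Then some splitting $H'$ of mass $p'$ satisfies (C$_y$) and $H'\le H+C\omega(|p-p'|)$.*

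*Proof.* We use an elementary fact. If $\varphi$ is $\Lambda$-Lipschitz, $\varphi(0)=0$ and $\max\varphi\ge s\ge0$, then
$$\int(\varphi_+\wedge s)\ge\frac{s^2}{2\Lambda}. \tag{B.7}$$
Every residual vanishes at $0$. It is also $L$-Lipschitz, being a difference of two nondecreasing $L$-Lipschitz functions. In particular, $f_y[H]\le\sqrt{2L\delta_y}$.

Put $x=|p-p'|$. Let $K=H\wedge p'$ if $p'\le p$, and $K=(H+x)\wedge G$ otherwise. Then $K$ is a splitting of mass $p'$ with $|K-H|\le x$. Write $f=f_y[K]$ and $f^*=f_y[G\wedge p']$, so that $f^*\le f$. Let $q_y'$ be the class proportion at $p'$. Since $|f-f_y[H]|\le2x$,
$$\int f^*_+\le q'_y\delta_y,\qquad \int f_+\le q'_y\delta_y+3x,\qquad f\le2x+\sqrt{2L\delta_y}.$$

For $s\ge0$, the function $K_s=\min\{K+s,G,p'\}$ is a splitting of mass $p'$. Its residual is $(f-s)\vee f^*$, so
$$f_y[K_s]_+=f_+-(\varphi\wedge s),\qquad \varphi:=f_+-f_+^*\ge0 .$$
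If $\max\varphi\le s$, this equals $f^*_+$ and (C$_y$) holds. That is always the case for $s=2x+\sqrt{2L\delta_y}$.

Condition (C$_y$) also holds for $s=\sqrt{12Lx}$. Either $\max\varphi\le s$, or (B.7) with $\Lambda=2L$ gives $\int(\varphi\wedge s)\ge3x$.

Take $H'=K_s$ with the smaller of these two values of $s$. Then $H'\le H+x+s\le H+C\omega(x)$. □

We now prove the theorem, working on $\mathcal E$. Appendix B.1 gives $\widehat t_{\rm B}\ge t^*_\alpha$. Since $\widehat t_{\rm B}\le1$ and $r_N\ge\Delta$, we may assume that $\Delta$ is below a small constant. Then $\tau=\sqrt{\delta_{\min}}$ and $\kappa\le1/2$.

Fix any solution $(p,H_0,H_1)$ of (3.2). We construct a plausible completion whose risk is almost as large.

**Step 1: transferring to the true distribution.** Write $\pi(x)=\tau+x\wedge(1-x)$, which is $1$-Lipschitz. If $x$ satisfies (3.1), then
$$\pi(x)\le2\pi(\widehat F(u))\le3\pi(F(u)),$$
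so $|x-F(u)|\le4\kappa\,\pi(F(u))$. Since $\kappa\asymp\Delta$ and the densities are at most $L$, all three bands satisfy
$$|F^\pm(u)-F(u)|\le e(u):=C_1\Delta\,\pi(u)\le C_1\Delta$$
for a constant $C_1\ge1$.

Let $Q=H_0+H_1$. Define $\psi(0)=0$ and $\psi(Q(u))=H_0(u)$. The increments of $H_0$ lie between zero and those of $Q$, so $\psi$ is well defined, nondecreasing and $1$-Lipschitz. Extend it to $[0,1]$ by continuity and linear interpolation.

Set $H=(\psi\circ G)\vee pG$. This is a splitting of mass $p$ with $H\ge pG$. We have $|\psi\circ G-H_0|\le|G-Q|\le e$ and $pG\le H_0+e$. Hence $|H-H_0|\le e$, and (3.2) gives
$$\int(f_y[H]-3e)_+\le q_y\delta_y,\qquad y=0,1. \tag{B.8}$$

**Step 2: absorbing the sampling error into the mass.** Put $\xi=3LC_1(1+\sqrt{2L})\Delta/q_*$. We may assume $\xi\le q_*/2$. We claim that
$$H^0=H\wedge(p-\xi)\ \text{ satisfies (C}_0),\qquad H^1=(H+\xi)\wedge G\ \text{ satisfies (C}_1).$$
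These splittings have masses $p-\xi$ and $p+\xi$.

Let $S=\{u:F_0(u)>H(u)/(p-\xi)\}$ and $W=\int_Su\,du$. If the first claim fails, then
$$\int_S\Big(F_0-\frac H{p-\xi}\Big)>\delta_0 . \tag{B.9}$$
Because $F_0(u)\le Lu$, this implies $\tau^2\le\delta_0<LW$. The Lebesgue measure of $S$ satisfies $|S|^2\le2W$. Therefore
$$\int_Se\le C_1\Delta(\tau|S|+W)\le C_1(1+\sqrt{2L})\Delta W .$$
On the other hand, $H\ge pG$ gives $H(u)/(p-\xi)-H(u)/p\ge\xi G(u)\ge\xi u/L$. By (B.8), the left side of (B.9) is at most
$$\delta_0+\frac3p\int_Se-\frac{\xi W}L\le\delta_0,$$
a contradiction.

For the second claim, reflect the scores and exchange the classes:
$$\widetilde G(u)=1-G(1-u),\quad \widetilde F_0(u)=1-F_1(1-u),\quad \widetilde H(u)=1-p-(G-H)(1-u).$$
Then $\widetilde H$ is a splitting of $\widetilde G$ of mass $1-p$, and $\widetilde H\ge(1-p)\widetilde G$. Its class 0 residual at $u$ is $f_1[H](1-u)$. The envelope $e$ is symmetric, so the first claim applies to $\widetilde H\wedge(1-p-\xi)$. This function is the reflection of $H^1$.

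In particular, $A_0(p-\xi)\le\delta_0$ and $A_1(p+\xi)\le\delta_1$. If $p-\xi$ exceeded $\max I(P)$, the monotonicity of $A_1$ would put $p-\xi$ in $I(P)$, which is impossible. Likewise $p+\xi\ge\min I(P)$. Thus $p$ is within $\xi$ of $I(P)$.

**Step 3: finding a common mass.** We construct $p'\in[p_-,p_+]$ and splittings $K^0,K^1$ of mass $p'$ such that
$$|p'-p|\le2\xi,\qquad K^y\text{ satisfies (C}_y),\qquad K^y\le H+Cr_N. \tag{B.10}$$

Suppose first that $\mu\le2\xi$, so that $M\asymp\Delta$. Choose $p'\in I(P)$ within $\xi$ of $p$, and apply Lemma B.3 to $H^0$ and $H^1$. This gives (B.10), because $\omega(2\xi)\lesssim r_N$.

Suppose next that $\mu>2\xi$, so that $M=\mu$. Choose an interval $[p_c-\mu/2,\,p_c+\mu/2]\subseteq I(P)$ with $|p_c-p|\le\mu$. Lemma B.3 turns $H^0$ into a splitting $Z^0$ of mass $p_c+\mu/2$, and $H^1$ into a splitting $Z^1$ of mass $p_c-\mu/2$. Each $Z^y$ satisfies (C$_y$) and $Z^y\le H^y+C\omega(2\mu)$. Set
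$$\nu=\frac{2\xi}{\mu+2\xi},\qquad K^y=(1-\nu)H^y+\nu Z^y .$$
Since $(1-\nu)\xi=\nu\mu/2$, both mixtures have the mass $p'=(1-\nu)p+\nu p_c$. Convexity gives (C$_y$). Also $|p'-p|\le\nu\mu\le2\xi$ and $\nu\,\omega(2\mu)\lesssim\Delta\,\omega(\mu)/\mu=r_N$. This proves (B.10).

**Step 4: comparing risks.** The splitting $H'=K^0\vee K^1\vee p'G$ has mass $p'$ and satisfies every restriction. Moreover, $H'\le H_0+Cr_N$ and $|p'-p|\le Cr_N$. Since $H'$ and $F_0$ are continuous,
$$H'(t)\le H_0(t-)+Cr_N,\qquad F_0(t)\le F_0^-(t-)+Cr_N .$$
The denominators in the two risk formulas are at least $a$. Taking the supremum over solutions of (3.2) therefore gives
$$\widehat V(t)\le U_0(t)+C_2r_N\qquad\text{for all }t\in\mathcal T .$$
By (2.1), every $t\in\mathcal T$ with $t\ge t^*_\alpha+C_2Lr_N/a$ passes the test in Algorithm 1. The grid has gaps of at most $1/N\le r_N$, and $\widehat t_{\rm B}\le1$. Hence $\widehat t_{\rm B}\le t^*_\alpha+Cr_N$. □

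### B.4 Proof of Proposition 4.4

Use design (a) of Appendix B.2. Give the class 0 tent the scale $\lambda(0)=1$, and build the class 1 tent with $\mu_*$ in place of $\ell_2$. For fixed positive tolerances and large $N$, this model does not depend on $N$. The largest plausible proportion is $\bar p$, and $s(0)=0$. By (B.5),
$$t^*_\alpha=1-\alpha-\frac{c(1-\bar p)\zeta}{a+c\bar p}.$$

Now increase both tolerances by $\varepsilon/2$, leaving the model unchanged. By (B.2), $A_0$ is Lipschitz on $[p_-,p_+]$ with constant $\lesssim\tau^2$, and $\tau^2\le\delta_0+\varepsilon$ for large $N$. Since $A_1$ is nonincreasing, for a small constant $c_2$ the proportion
$$p=\bar p+\frac{c_2\,\varepsilon}{\delta_0+\varepsilon}$$
is plausible for the increased tolerances and is bounded away from $p_\pm$. Its unused class 1 tolerance lies in $[\varepsilon/2,\delta_*]$ for large $N$. Lemma B.2 and (B.5) then give a completion $g$, plausible for the increased tolerances, and a threshold $t_1$ with
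$$R_0(t_1;g)=\alpha,\qquad t_1-t^*_\alpha\gtrsim\frac{\varepsilon}{\delta_0+\varepsilon}+\sqrt\varepsilon .$$

Generate the unlabeled scores from the mixture $g$, and let $z$ be their latent labels. This does not change the law of the observed data. Apply the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(\|\widehat F-F\|_\infty>x)\le2e^{-2nx^2}$, conditionally on $z$. It shows that the four class-specific empirical CDFs are uniformly within $O_{\mathbb P}(N^{-1/2})$ of their population versions. The empirical class proportion is within $O_{\mathbb P}(N^{-1/2})$ of $p$ by Chebyshev's inequality.

The scores lie in $[0,1]$, so both values of $D_+$ also change by $O_{\mathbb P}(N^{-1/2})$. This is of smaller order than $\varepsilon$ and $\gamma$. Hence NPSL admits $z$ with probability tending to one.

On that event, the empirical type I error of $\widehat t_{\rm NPSL}$ under $z$ is at most $\alpha$. It follows that $R_0(\widehat t_{\rm NPSL};g)\le\alpha+O_{\mathbb P}(N^{-1/2})$, and (2.1) yields $\widehat t_{\rm NPSL}\ge t_1-O_{\mathbb P}(N^{-1/2})$. Since $N^{-1/2}=o(\sqrt\varepsilon)$, the proposition follows. □
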